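# The exact forecasting cost of differencing a smooth nonlinear autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Economic series are usually differenced before a non-parametric method is applied to their last $d$ values. We compute the asymptotic cost of this step. The underlying series is a stationary, geometrically mixing nonlinear autoregression with a smooth regression function, a smooth innovation density and more than four moments. It is differenced to any real order $\alpha>-1/2$. We prove that the best forecast from $d$ lags, linear or not, has excess mean square error $(\kappa+o(1))/(Id)$ as $d\to\infty$, where $I$ is the Fisher information of the innovations and

$$\kappa=\alpha^2+\pi^{-2}\operatorname{arsinh}^2\big(\sqrt{J-1}\,\sin\pi\alpha\big).$$

The explicit index $J\ge1$ equals one for Gaussian linear models. The excess logarithmic score is $(\kappa+o(1))/(2d)$, so $\kappa$ replaces the Fisher–Hartwig exponent $\alpha^2$ of Gaussian theory. For integer orders the leading cost does not depend on the dynamics. For fractional orders it does, and half a difference can cost more than a full one.

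**Keywords:** Forecast - Over-differencing - Long memory - Nonlinear autoregression - Embedding dimension - Fisher information.

**JEL:** C14 - C22 - C53.

## 1 Introduction

Short term forecasts of GDP rest on forecasts of monthly indicators, whose order of integration is rarely known. The usual precaution is to difference them. Guégan and Rakotomarolahy (2010) difference thirteen euro area indicators, embed each one in dimension $d\le10$, and forecast it by nearest neighbors. They leave open the question of how stationarity should be traded against non-linearity in such methods.

Our objective is to give an exact form to one side of this trade-off: what is lost when the series has been differenced to the wrong order. A series with $p$ relevant lags then has infinitely many, and every method based on a finite embedding loses accuracy. We allow any real order of differencing above $-1/2$. Fractional orders describe the long memory models of Granger and Joyeux (1980) and Hosking (1981). They are also recommended as a compromise before nonlinear learning methods are applied, López de Prado (2018). Over-differencing has been discussed at least since Plosser and Schwert (1977), and Malla and Hu (2026) measure its effect in controlled experiments.

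Two groups of results are available. The first concerns linear forecasts. Grenander and Rosenblatt (1954) studied how zeros of the spectral density slow the convergence of the finite-past prediction error. For fractional ARIMA models the relative excess error is asymptotic to $\alpha^2/d$, Hosking (1981) and Inoue (2002). The same number $\alpha^2$ is the exponent in the Toeplitz determinant asymptotics of Fisher and Hartwig (1968) and Widom (1973). These results use covariances only. They describe the best forecast for a Gaussian series, which is the case where a nonlinear method has nothing to offer.

The second group concerns nonlinear forecasts of linear processes. Kanter (1979) and Shepp, Slepian and Wyner (1980) give entropy lower bounds for moving averages, and the latter solve particular two-term examples. For the first difference of an independent sequence, the problem is that of the Pitman estimator of location, whose variance is governed by the Fisher information, Port and Stone (1974). We know of no exact result for nonlinear dynamics. For fractional orders we know of none outside the Gaussian case, even with independent inputs.

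We treat both situations, for smooth and geometrically mixing autoregressions with additive innovations. The classical constant $\alpha^2$ acquires a second term, periodic in $\alpha$, which no covariance calculation can detect.

The proof regards the unobserved past as a weak random trend inside the window. This trend is generated by sums of observations, so its size depends on their long-run variance. It is detected through the likelihood, so its precision depends on their Fisher information. The index $J$ is the product of these two quantities.

Several tools are borrowed. Filtering a weak signal through the score function appears in Goggin (1992), and our forecast is a one-step estimator in the sense of Le Cam. The lower bound uses Stein's leave-one-out argument. The limiting kernel is familiar from the prediction of fractional Brownian motion, Gripenberg and Norros (1996), and we solve the limiting problem by spectral factorization, as in Yovits and Jackson (1955). The passage to the logarithmic score is a weak-signal expansion of the type in Prelov and van der Meulen (1993).

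Section 2 states the theorem. Section 3 constructs nearly optimal forecasts and draws practical consequences, and Section 4 concludes. The proofs are in Section 5, except for a deterministic minimization problem solved in the Appendix.

## 2 Theoretical result

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary solution of

$$X_t=m(Z_{t-1})+\varepsilon_t,\qquad Z_t=(X_t,\dots,X_{t-p+1}).\tag{2.1}$$

The $\varepsilon_t$ are independent and identically distributed, with mean zero and variance $\sigma^2$, and $\varepsilon_t$ is independent of $(X_s)_{s<t}$. After a translation we assume $EX_t=0$. The forecaster works with

$$Y_t=(1-L)^\alpha X_t=\sum_{j\ge0}\pi_jX_{t-j},\qquad\alpha>-1/2,$$

where $L$ is the lag operator. The series $Y$ is over-differenced if $\alpha>0$ and has long memory if $\alpha<0$. The smallest mean square error attainable with embedding dimension $d$ is

$$\sigma_d^2=E\big(Y_{d+1}-E[Y_{d+1}\mid Y_1,\dots,Y_d]\big)^2 .$$

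We write $\operatorname{Ent}$ for differential entropy. Thus $\operatorname{Ent}(Y_{d+1}\mid Y_1,\dots,Y_d)$ is the smallest expected logarithmic loss of a density forecast.

Let $f$ be the density of $\varepsilon_t$ and $\ell=-f'/f$. We define

$$I=E\ell(\varepsilon_0)^2,\qquad a(z)=1-\sum_{i=1}^p\partial_im(z),\qquad\Lambda=I\,Ea(Z_0)^2,$$

$$\tau^2=\sum_{j\in\mathbb Z}\gamma(j),\qquad\gamma(j)=EX_0X_j,\qquad J=\Lambda\tau^2 .$$

Here $\Lambda$ is the Fisher information per observation for a shift of the whole series, and $\tau^2$ is the long-run variance.

**Theorem 2.1.** *Let $\alpha>-1/2$, and suppose that:*

*(i) $m$ is $C^2$, with bounded first and second derivatives;*

*(ii) $f$ is positive and $C^2$, and $\ell'$ is bounded;*

*(iii) $(X_t)$ is $\beta$-mixing at a geometric rate, and $E|X_0|^\nu<\infty$ for some $\nu>4$.*

*Then $1\le J<\infty$. Put*

$$\kappa=\alpha^2+\eta^2,\qquad\sinh(\pi\eta)=\sqrt{J-1}\,|\sin\pi\alpha|.\tag{2.2}$$

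*As $d\to\infty$,*

$$\sigma_d^2=\sigma^2+\frac{\kappa+o(1)}{Id},\tag{2.3}$$

$$\operatorname{Ent}(Y_{d+1}\mid Y_1,\dots,Y_d)=\operatorname{Ent}(\varepsilon_0)+\frac{\kappa+o(1)}{2d}.\tag{2.4}$$

We prove this in Section 5. Four comments follow.

1- Summing (2.4) gives

$$\operatorname{Ent}(Y_1,\dots,Y_d)=d\operatorname{Ent}(\varepsilon_0)+\tfrac12(\kappa+o(1))\log d .$$

For a Gaussian linear autoregression, $J=1$ and the left side is half the logarithm of a Toeplitz determinant. We then recover the Fisher–Hartwig exponent $\alpha^2$.

2- For integer $\alpha$, the excess error is $(\alpha^2+o(1))/(Id)$ whatever the function $m$.

3- For non-integer $\alpha$, the dynamics enter through $J$ only. This index is the ratio of the asymptotic variance of the sample mean, $\tau^2/d$, to the information bound for the level, $1/(\Lambda d)$. If $m$ is linear, then $J=I\sigma^2$, which exceeds one unless the innovations are Gaussian.

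4- Assumption (i) covers linear models, first order smooth transition and exponential autoregressions, and neural network autoregressions with logistic units. It excludes discontinuous thresholds. Assumption (ii) holds for Gaussian, logistic and Student densities. Given these, (iii) holds if $E|\varepsilon_0|^\nu<\infty$ and $|m(z)|\le\varrho\max_i|z_i|+C$ with $\varrho<1$; see An and Huang (1996).

Bridge equations use sums of monthly values over several horizons. The same constant governs such targets.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, fix real numbers $c_1,\dots,c_H$ and put*

$$\mu_k=\sum_{i=k}^Hc_i\pi_{i-k},\qquad M(z)=E\Big[\sum_{k=1}^H\mu_kX_k\,\Big|\,Z_0=z\Big],\qquad a_M=\sum_{k=1}^H\mu_k-\sum_{i=1}^p\partial_iM .$$

*The mean square error of the best forecast of $\sum_kc_kY_{d+k}$ from $Y_1,\dots,Y_d$ exceeds that of the best forecast from $(X_s)_{s\le d}$ by*

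$$\frac{\kappa\,Ea_M(Z_0)^2+o(1)}{\Lambda d}.$$

## 3 Forecasting differenced indicators

We first describe forecasts that come arbitrarily close to the constant in (2.3). They use $m$, $f$ and $\alpha$, so they are benchmarks for estimated methods.

Let $q=\lfloor\alpha+1/2\rfloor$ and $A_t=\Gamma(t+\alpha)/\Gamma(t)$. Let $\mathcal V$ be the span of the sequences $t\mapsto A_tt^{-1-i}$, $0\le i<q$. We call $g\in C_c^\infty(0,1)$ *admissible* if

$$\int_0^1g(t)\,t^{\alpha-1-i}\,dt=1,\qquad0\le i<q .\tag{3.1}$$

When $q=0$, we have $\mathcal V=\{0\}$ and there is no constraint. Fix an admissible $g$, and $0<\theta<1/3$ such that $g$ is supported in $[2\theta,1-\theta]$.

1. Undo the differencing inside the window. With $(1-z)^{-\alpha}=\sum\psi_iz^i$, put $W_t=\sum_{i=0}^{t-1}\psi_iY_{t-i}$.

2. Let $e\in\mathcal V$ be the least squares fit to $W$ on $\theta d\le t\le d$. Put $\hat X_t=W_t-e_t$ and $\hat Z_t=(\hat X_t,\dots,\hat X_{t-p+1})$.

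3. Take weights $w_t=g_d(t/d)/d$ with $\sum_{t\le d}w_tv_t=v_{d+1}$ for all $v\in\mathcal V$. Here $g_d$ is a small correction of $g$, constructed in Proof 5.3. Estimate the remaining error in the level by
$$\hat\delta=\Lambda^{-1}\sum_tw_t\,\ell\big(\hat X_t-m(\hat Z_{t-1})\big)\,a(\hat Z_{t-1}).$$

4. Forecast $Y_{d+1}$ by
$$F_d=-\sum_{i=1}^d\psi_iY_{d+1-i}+e_{d+1}+m(\hat Z_d)+a(\hat Z_d)\,\hat\delta .$$

We now turn to three consequences of Theorem 2.1.

The first concerns the embedding dimension. Consider any forecast computed from the last $d$ values of $Y$ and from an independent training sample of size $n$, for example by nearest neighbors. Its mean square error is at least $\sigma_d^2$. If $\alpha\ne0$, then (2.3) and the monotonicity of $\sigma_d^2$ give $\sigma_d^2-\sigma^2\ge c_0/d$ for all $d\ge1$, with $c_0>0$. An excess error of order $n^{-Q}$ therefore requires at least of order $n^Q$ lags, although $p$ lags suffice before differencing. For first differences and Gaussian innovations, the relative excess error is asymptotic to $1/d$. We make no claim for methods that exploit earlier values of the same path, since these can rebuild the level.

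The second concerns linear against nonlinear methods. Let $m$ be linear and stable, so that $Y$ is a fractional ARIMA process whose best forecast from the infinite past is linear. Applying the theorem to the Gaussian process with the same covariances shows that the best linear forecast from $d$ lags has excess error $(\alpha^2\sigma^2+o(1))/d$. For $\alpha\neq0$, the best nonlinear forecast multiplies this excess by the limiting factor $\kappa/(J\alpha^2)$. This factor is below one for every non-Gaussian innovation law covered by the theorem, because

$$\eta^2\le(J-1)\pi^{-2}\sin^2\pi\alpha<(J-1)\alpha^2 .$$

A gain of a nonlinear method on a differenced series therefore does not show that the dynamics are nonlinear.

The third concerns partial differencing. Table 1 evaluates (2.2).

| $\alpha$ | $J=1$ | $J=1.25$ | $J=2$ | $J=5$ | $J=100$ |
|---|---|---|---|---|---|
| $\pm0.25$ | 0.063 | 0.075 | 0.106 | 0.196 | 0.774 |
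| 0.5 | 0.250 | 0.273 | 0.329 | 0.461 | 1.158 |
| 0.75 | 0.563 | 0.575 | 0.606 | 0.696 | 1.274 |
| 1 | 1 | 1 | 1 | 1 | 1 |

Table 1: The constant $\kappa$. A linear model with Student innovations on five degrees of freedom has $J=1.25$.

In Gaussian linear theory, half a difference costs one quarter of a full difference. This advantage shrinks as $J$ grows, and it is reversed when $J>\cosh^2(\pi\sqrt3/2)\approx58.2$. Such values occur, for instance, when the innovations mix two well separated Gaussian laws of equal variance.

## 4 Conclusion

For smooth, geometrically mixing autoregressions, we have found the exact leading cost of differencing to any real order $\alpha>-1/2$ before embedding. For one-step forecasts it depends on the series through two numbers only, $I$ and $J$.

Several questions remain. For non-integer $\alpha$, formula (2.2) diverges as $J\to\infty$, which suggests that threshold models have a rate slower than $1/d$; we have not proved this. Seasonal filters should require one index $J$ for each singular frequency. Our result is also asymptotic, and error bounds for short windows would be useful.

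## 5 Proofs of Theorem 2.1 and Corollary 2.1

For $\alpha=0$ the excess errors vanish when $d\ge p$, so we take $\alpha\ne0$. Constants $C$ do not depend on $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_k$ for the $L^k(P)$ norm, and $\mathcal Y=\sigma(Y_1,\dots,Y_d)=\sigma(W_1,\dots,W_d)$.

Let $V_t$ be a fixed centered function of $(X_t,\dots,X_{t-p})$ with $\nu$ moments. By (iii), its autocovariances and fourth order cumulants are absolutely summable (Andrews, 1991, Lemma 1). Hence, for deterministic $x_t$,

$$\Big\|\sum x_tV_t\Big\|_4\le C\Big(\sum|x_t|^2\Big)^{1/2}.\tag{5.1}$$

By Minkowski's inequality this also holds for vectors $x_t$, with the same constant. In particular the series defining $Y_t$ converges in $L^4$.

For an array $x_d=(x_{d,j})_{j\ge0}$, we write $x_d\rightsquigarrow x$ if $u\mapsto\sqrt d\,x_{d,\lfloor ud\rfloor}$ converges to $x$ in $L^2(0,\infty)$. For arrays indexed by $1\le t\le d$ we use $\lceil\cdot\rceil$ and $L^2(0,1)$. Arrays are extended by zero. Translations are continuous in $L^2$, so $x_d\rightsquigarrow x$ implies $\sum_j(x_{d,j}-x_{d,j-i})^2\to0$ for each fixed $i$.

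Put $s_t=\ell(\varepsilon_t)a(Z_{t-1})$. By (ii), $|\ell(x)|\le C(1+|x|)$, and integration by parts gives $E\ell(\varepsilon_0)=0$ and $E\ell'(\varepsilon_0)=I$. So the $s_t$ are martingale differences with variance $\Lambda$ and $\nu$ moments. Expanding the square and using $\sum|\gamma(j)|<\infty$, we get

$$E\Big(\sum_{j\ge0}x_{d,j}X_{-j}-\sum_{t=1}^dv_{d,t}s_t\Big)^2\to\tau^2\!\int_0^\infty\!x^2+\Lambda\!\int_0^1\!v^2\quad\text{if }x_d\rightsquigarrow x,\ v_d\rightsquigarrow v.\tag{5.2}$$

We need four lemmas. The first isolates the effect of the unobserved past.

**Lemma 5.1.** *For $t\ge1$ we have $W_t=X_t+\xi_t$, where*

$$\xi_t=\sum_{j\ge0}b(t,j)X_{-j},\qquad b(t,j)=\frac{A_tB_j}{t+j},\qquad B_j=\frac{(j+1)\pi_{j+1}}{\Gamma(1+\alpha)} .$$

*Moreover $t^{-\alpha}A_t\to1$ and $j^\alpha B_j\to c:=-\sin(\pi\alpha)/\pi$.*

**Proof 5.1.** The two filters are inverse to each other, so $W_t=X_t+\xi_t$ with $b(t,j)=\sum_{i<t}\psi_i\pi_{N-i}$, where $N=t+j$. Put

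$$u_i=i\psi_i\,(N-i+1)\pi_{N-i+1}/(\alpha N).$$

The recursions $(i+1)\psi_{i+1}=(i+\alpha)\psi_i$ and $(i+1)\pi_{i+1}=(i-\alpha)\pi_i$ give $u_{i+1}-u_i=\psi_i\pi_{N-i}$. So $b(t,j)=u_t$, which is the stated formula because $t\psi_t=A_t/\Gamma(\alpha)$. The limits follow from Stirling's formula and the reflection formula. For integer $\alpha$, $B_j=0$ when $j\ge\alpha$. ∎

The rescaled kernel $d\,b(\lceil td\rceil,\lfloor ud\rfloor)$ therefore converges pointwise to

$$K(t,u)=c\,\frac{(t/u)^\alpha}{t+u}.$$

For $g\in L^2(0,1)$ we define

$$r_g(u)=K(1,u)-\int_0^1g(t)K(t,u)\,dt,\qquad\mathcal E(g)=\int_0^1g^2+J\int_0^\infty r_g^2 .$$

To remove the singularity of $K$ at $u=0$, we use

$$\frac1{t+u}=\sum_{i<q}\frac{(-u)^i}{t^{1+i}}+\frac{(-u/t)^q}{t+u}.\tag{5.3}$$

Let $\tilde K(t,u)=(-u/t)^qK(t,u)$ for $u<1$, and $\tilde K=K$ for $u\ge1$. If $g$ satisfies (3.1), then (5.3) shows that $K$ may be replaced by $\tilde K$ in the definition of $r_g$.

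Since $-1/2\le\alpha-q<1/2$, we can fix $\lambda\in(1/2,3/4)$ with $\lambda':=\lambda+\alpha-q\in[0,1]$. The inequality $t+u\ge t^{\lambda'}u^{1-\lambda'}$ gives, for $0<t\le1$,

$$|\tilde K(t,u)|\le t^{-\lambda}\rho(u),\qquad\rho(u)=\begin{cases}u^{\lambda-1},&u<1,\\u^{-\alpha-1},&u\ge1.\end{cases}\tag{5.4}$$

The function $\rho$ is decreasing and square integrable.

The second lemma concerns shifts of the path. For $v\in\mathbb R^d$, put

$$S(v)=\sum_{t=1}^d\ell(\varepsilon_t)\Big(v_t-\sum_{i=1}^p\partial_im(Z_{t-1})v_{t-i}\Big).$$

**Lemma 5.2.** *Let $\varphi:\mathbb R^d\to[-1,1]$ be measurable, let $X=(X_1,\dots,X_d)$, and put $\Phi(y,z)=E[\varphi(X+y)\mid Z_0=z]$. Then $\Phi$ is $C^2$ in $y$, and*

$$\partial_v\Phi(y,z)=E[\varphi(X+y)S(v)\mid Z_0=z],\qquad|\partial_v\Phi|\le C|v|,\qquad|\partial_{v'}\partial_v\Phi|\le C|v||v'|,$$

*uniformly in $\varphi,y,z,d$. If $v_d\rightsquigarrow v$, then $\|S(v_d)-\sum_tv_{d,t}s_t\|_2\to0$. Finally, $J\ge1$.*

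**Proof 5.2.** Given $Z_0=z$, the vector $X$ has density $p_z(x)=\prod_tf(x_t-m(z_{t-1}))$, where $z_t$ denotes the lag vector. Regard $S(v)$ as a function of $x$. Then

$$\partial_vp_z=-S(v)p_z,\qquad\partial_{v'}\partial_vp_z=\big(S(v)S(v')-\partial_{v'}S(v)\big)p_z .$$

The terms of $S(v)$ are orthogonal, so $E[S(v)^2\mid z]\le C|v|^2$. By (i) and (ii),

$$|\partial_{v'}S(v)|\le C\sum_t(1+|\varepsilon_t|)\sum_{0\le i,k\le p}|v_{t-i}v'_{t-k}|,$$

whose expectation is at most $C|v||v'|$. Thus $p_z$ has integrable derivatives up to order two. Differentiating $\Phi(y,z)=\int\varphi(x)p_z(x-y)\,dx$ gives the first assertions.

Orthogonality also gives

$$\Big\|S(v)-\sum v_ts_t\Big\|_2^2\le C\sum_{i\le p}\sum_t(v_t-v_{t-i})^2,$$

which proves the second assertion.

Integration by parts gives $E[X_tS(v)]=v_t$. Take $v_t=d^{-1/2}$ for $1\le t\le d$. Then $1\le\|\sum v_tX_t\|_2^2\,\|S(v)\|_2^2$, and the right side tends to $\tau^2\Lambda$. ∎

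The third lemma gives the error of the forecast of Section 3.

**Lemma 5.3.** *Let $g$ be admissible and $\hat a=a(\hat Z_d)$. There are deterministic arrays $r_d\rightsquigarrow r_g$ such that, with*

$$D_d=\sum_{j\ge0}r_{d,j}X_{-j}-\Lambda^{-1}\sum_t\sqrt d\,w_ts_t,$$

*we have*

$$\big\|\sqrt d\,(Y_{d+1}-\varepsilon_{d+1}-F_d)-\hat aD_d\big\|_2\to0 .\tag{5.5}$$

*Moreover $\sqrt d\,w\rightsquigarrow g$, $\|D_d\|_4\le C$, and $E[\hat a^2D_d^2]\to\mathcal E(g)/I$.*

**Proof 5.3.** *1. The weights.* Take the basis $d^{-\alpha}A_t(t/d)^{-1-i}$ of $\mathcal V$. On $\theta d\le t\le2d$, it equals $(t/d)^{\alpha-1-i}+o(1)$ uniformly and has increments $O(1/d)$. So the $q$ equations $\sum w_tv_t=v_{d+1}$ converge to the equations (3.1). Fix $q$ smooth functions supported in $[2\theta,1-\theta]$ and dual to the functionals in (3.1). For large $d$, we solve the discrete equations by adding to $g$ a combination of these functions with coefficients $o(1)$. This defines $g_d$. We obtain $|w_t|\le C/d$, $|w_{t+1}-w_t|\le C/d^2$ and $\sqrt d\,w\rightsquigarrow g$.

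*2. The residual trend.* Put $\tilde b(t,j)=(-j/t)^qb(t,j)$ for $j<d$, and $\tilde b=b$ for $j\ge d$. Let $\tilde\xi_t=\sum_j\tilde b(t,j)X_{-j}$. By (5.3), $\xi-\tilde\xi\in\mathcal V$. For $\theta d\le t\le2d$, Lemma 5.1 and $A_{t+1}/A_t=1+\alpha/t$ give

$$|\tilde b(t,j)|+d\,|\tilde b(t+1,j)-\tilde b(t,j)|\le\frac Cd\,\rho\Big(\frac{j+1}d\Big).\tag{5.6}$$

Let $\delta_t=\hat X_t-X_t=\xi_t-e_t$. This is $\tilde\xi_t$ minus the least squares fit of $\tilde\xi+X$. The Gram matrix of the basis, divided by $d$, has an invertible limit. By (5.1) and (5.6), the coefficients of this fit are $O(d^{-1/2})$ in $L^4$. Hence

$$\|\delta_t\|_4\le Cd^{-1/2},\qquad\|\delta_{t+1}-\delta_t\|_4\le Cd^{-3/2},\qquad\theta d\le t<2d.\tag{5.7}$$

*3. The score step.* The function $(x,z)\mapsto\ell(x-m(z))a(z)$ is $C^1$. Its value at $(X_t,Z_{t-1})$ is $s_t$; call $\hat s_t$ its value at $(\hat X_t,\hat Z_{t-1})$. Put $\Delta_t=(\delta_t,\dots,\delta_{t-p})$.

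The first order Taylor remainder is $|\Delta_t|\omega_t$, where $|\omega_t|\le C(1+|\varepsilon_t|)$ by (i) and (ii). By stationarity and (5.7), $\omega_t\to0$ in probability, hence in $L^4$, uniformly over the support of $w$. Replacing each $\delta_{t-i}$ by $\delta_t$, we find

$$\hat s_t=s_t+\dot s_t\delta_t+o(d^{-1/2})\quad\text{in }L^2,$$

where

$$\dot s_t=\ell'(\varepsilon_t)a(Z_{t-1})^2+\ell(\varepsilon_t)\sum_i\partial_ia(Z_{t-1}),\qquad E\dot s_t=\Lambda .$$

The partial sums of $\dot s_t-\Lambda$ are $O(\sqrt d)$ in $L^4$, and the increments of $w_t\delta_t$ are $O(d^{-5/2})$ in $L^4$. Summation by parts gives $\|\sum w_t\delta_t(\dot s_t-\Lambda)\|_2=O(1/d)$. Therefore

$$\hat\delta=\Lambda^{-1}\sum w_ts_t+\sum w_t\delta_t+o(d^{-1/2})\quad\text{in }L^2 .$$

Since $\delta-\tilde\xi\in\mathcal V$, we have $\delta_{d+1}-\sum w_t\delta_t=\tilde\xi_{d+1}-\sum w_t\tilde\xi_t$. Thus

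$$\big\|\sqrt d\,(\delta_{d+1}-\hat\delta)-D_d\big\|_2\to0,\qquad r_{d,j}=\sqrt d\,\Big(\tilde b(d+1,j)-\sum_tw_t\tilde b(t,j)\Big).\tag{5.8}$$

By (5.6) and dominated convergence, $r_d\rightsquigarrow r_g$. By (5.1), $\|D_d\|_4\le C$.

*4. The forecast error.* By construction,

$$Y_{d+1}-\varepsilon_{d+1}-F_d=m(Z_d)-m(\hat Z_d)+\delta_{d+1}-\hat a\hat\delta .$$

Expand $m$ at $\hat Z_d$ and use (5.7). The right side is $\hat a(\delta_{d+1}-\hat\delta)+O(1/d)$ in $L^2$, which proves (5.5).

By (5.2), $ED_d^2\to\mathcal E(g)/\Lambda$. Also $\hat a-a(Z_d)\to0$ in $L^2$, the function $a$ is bounded, and $D_d$ depends only on $X_s$, $s\le(1-\theta)d$. Mixing and the $L^4$ bound give

$$E[\hat a^2D_d^2]\to Ea(Z_0)^2\,\mathcal E(g)/\Lambda=\mathcal E(g)/I .\qquad∎$$

The fourth lemma shows that, when $\mathcal E(g)$ is close to $\kappa$, no function of the window can remove an appreciable part of this error.

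**Lemma 5.4.** *For admissible $g$,*

$$\limsup_{d\to\infty}\big\|E[D_d\mid\mathcal Y]\big\|_2^2\le\frac{\mathcal E(g)-\kappa}\Lambda .$$

**Proof 5.4.** We construct variables $U_d$ with $\|E[U_d\mid\mathcal Y]\|_2\to0$. The left side is then at most $\limsup\|D_d-U_d\|_2^2$.

**a) Integer order.** Here $\alpha=q$, $r_g=0$ and $\kappa=q^2$. Let $P$ be the polynomial of degree less than $q$ that represents evaluation at $1$ on such polynomials in $L^2(0,1)$. Its Legendre expansion gives

$$\int P^2=P(1)=\sum_{i<q}(2i+1)=q^2 .$$

By (3.1), $\int gP=P(1)$. Hence $\int(g-P)^2=\mathcal E(g)-\kappa$.

Put $v_t=d^{-1/2}P(t/d)$ for $1-q\le t\le d$. Adding a multiple of $v$ to $(X_{1-q},\dots,X_d)$ leaves $Y_1,\dots,Y_d$ unchanged. Lemma 5.2, with the time origin moved to $-q$, therefore gives $E[S(v)\mid\mathcal Y]=0$. So $U_d=-\Lambda^{-1}\sum_{t=1}^dv_ts_t$ has the required property. By (5.2), $\|D_d-U_d\|_2^2\to\Lambda^{-1}\int(g-P)^2$.

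**b) Non-integer order.** Fix $R>1$ and a function $h$ that is continuous on $[1/R,R]$ and zero elsewhere. Put

$$N_d=d^{-1/2}\sum_jh(j/d)X_{-j},\qquad(Kh)(t)=\int K(t,u)h(u)\,du .$$

We claim that there are $v_d\rightsquigarrow\tau^2Kh$ such that

$$U_d=N_d-\sum_tv_{d,t}s_t\quad\text{satisfies}\quad\|E[U_d\mid\mathcal Y]\|_2\to0 .\tag{5.9}$$

*Blocks.* Let $b_j=(b(t,j))_{t\le d}\in\mathbb R^d$ and $\xi=(\xi_1,\dots,\xi_d)$. For $d/R\le j\le Rd$ we have $d\,|b(t,j)|\le C(t/d)^\alpha$. Since $\alpha>-1/2$, this gives $|b_j|\le Cd^{-1/2}$.

Cut this range of $j$ into $n_d=O(d^{1/4})$ blocks of length at most $d^{3/4}$. Separate them from each other, and from both ends of the range, by gaps with lengths of order $\log^2d$. Let $N^{(l)}$ and $\xi^{(l)}$ be the contributions of block $l$ to $N_d$ and $\xi$. Let $\xi^{(0)}$ be the contribution to $\xi$ of the indices outside the range. By (5.1),

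$$\|N^{(l)}\|_4+\|\xi^{(l)}\|_4\le Cd^{-1/8},\qquad l\ge1 .$$

The gaps contain $o(d)$ indices, so $N'=\sum_{l\ge1}N^{(l)}$ and $\xi'=\sum_{l\ge0}\xi^{(l)}$ differ from $N_d$ and $\xi$ by $o(1)$ in $L^4$.

Define

$$v_d=\sum_{l\ge1}E[N^{(l)}\xi^{(l)}]=\sum_jh'_{d,j}\,b_j .$$

Here $h'_{d,j}=d^{-1/2}\sum_k\gamma(j-k)h(k/d)$, the sum being over the block containing $j$, and $h'_{d,j}=0$ outside the blocks. The numbers $\sqrt d\,h'_{d,j}$ are bounded. They equal $\tau^2h(j/d)+o(1)$ uniformly outside a set of $o(d)$ indices. Hence $h'_d\rightsquigarrow\tau^2h$. By dominated convergence, the rescaled kernel tends to $K$ in $L^2((0,1)\times[1/(2R),2R])$. It follows that $v_d\rightsquigarrow\tau^2Kh$.

*Approximate integration by parts.* Let $|\varphi|\le1$ and $W=(W_1,\dots,W_d)$. Condition on $(X_s)_{s\le0}$ and apply Lemma 5.2. Uniformly in $\varphi$,

$$E[(N_d-S(v_d))\varphi(W)]=E[N'\Phi(\xi',Z_0)]-E[\partial_{v_d}\Phi(\xi',Z_0)]+o(1).\tag{5.10}$$

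Consider the $n_d$ blocks and the two outer groups of indices. Their joint law differs in total variation from the product of their laws by at most $n_d+1$ times the $\beta$-mixing coefficient of the shortest gap (Yu, 1994). This tends to zero. Since $N'$ is bounded in $L^2$ under both laws, we may evaluate the right side of (5.10) under the product law, with an error $o(1)$.

Under that law, $(N^{(l)},\xi^{(l)})$ is independent of $(\xi'-\xi^{(l)},Z_0)$, and $EN^{(l)}=0$. Using the bound on the second derivatives of $\Phi$ twice, we get

$$\begin{aligned}E[N^{(l)}\Phi(\xi',Z_0)]&=E[N^{(l)}\xi^{(l)}]\cdot E\nabla\Phi(\xi'-\xi^{(l)},Z_0)+O(d^{-3/8})\\&=E[N^{(l)}\xi^{(l)}]\cdot E\nabla\Phi(\xi',Z_0)+O(d^{-3/8}).\end{aligned}$$

Summing over $l$ leaves an error $O(d^{-1/8})$. So (5.10) tends to zero uniformly in $\varphi$. With Lemma 5.2, this gives $\|E[U_d\mid\mathcal Y]\|_1\to0$. As $\|U_d\|_4\le C$, claim (5.9) follows. By (5.2),

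$$\Lambda\|D_d-U_d\|_2^2\to J\int_0^\infty(r_g-h)^2+\int_0^1(g-JKh)^2 .\tag{5.11}$$

*Choice of $h$.* The functional

$$\mathcal E_R(g)=\int_0^1g^2+J\int_{1/R}^Rr_g^2$$

is continuous, strictly convex and coercive on $L^2(0,1)$. Let $g^R$ be its minimizer and take $h=r_{g^R}\mathbf 1_{[1/R,R]}$. The Euler equation is $g^R=JKh$. Expanding the quadratic functional around its minimizer,

$$\mathcal E_R(g)-\mathcal E_R(g^R)=\int_0^1(g-g^R)^2+J\int_{1/R}^R(r_g-h)^2 .$$

So the right side of (5.11) equals $\mathcal E(g)-\min\mathcal E_R$.

As $R\to\infty$, $\min\mathcal E_R$ increases to a limit $\kappa'\le\mathcal E(g)$. The $g^R$ are bounded in $L^2$, so a subsequence has a weak limit $g^\infty$. Weak lower semicontinuity gives $\mathcal E_{R_0}(g^\infty)\le\kappa'$ for each $R_0$, hence $\mathcal E(g^\infty)\le\kappa'$. By Lemma 6.1(b) of the Appendix, $\kappa'\ge\kappa$. ∎

**Proof 5.5 (Proof of Theorem 2.1).** The inequality $J\ge1$ is in Lemma 5.2, and $J$ is finite by (i)–(iii).

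*1. Mean square error.* Put

$$T_d=Y_{d+1}-\varepsilon_{d+1}-E[Y_{d+1}\mid\mathcal Y].$$

The innovation $\varepsilon=\varepsilon_{d+1}$ is independent of $(T_d,\mathcal Y)$, and $E[T_d\mid\mathcal Y]=0$. So $\sigma_d^2-\sigma^2=ET_d^2$. Since $F_d$ and $\hat a$ are $\mathcal Y$-measurable, (5.5) gives

$$\sqrt d\,T_d=\hat a\,\big(D_d-E[D_d\mid\mathcal Y]\big)+o(1)\quad\text{in }L^2 .\tag{5.12}$$

By Lemmas 5.3 and 5.4,

$$\limsup_{d\to\infty}\Big|\sqrt d\,\|T_d\|_2-\sqrt{\mathcal E(g)/I}\Big|\le\sup|a|\,\sqrt{(\mathcal E(g)-\kappa)/\Lambda}.$$

By Lemma 6.1(a), we may let $\mathcal E(g)\to\kappa$. This proves (2.3).

*2. Logarithmic score.* The first term on the right of (5.12) is bounded in $L^4$, so $dT_d^2$ is uniformly integrable. Put

$$i_d=\operatorname{Ent}(T_d+\varepsilon\mid\mathcal Y)-\operatorname{Ent}(\varepsilon).$$

We must show that $d\,i_d\to\kappa/2$. By (ii), $|\log f(x)|\le C(1+x^2)$, so $\operatorname{Ent}(\varepsilon)$ is finite. Gibbs' inequality, Taylor's formula and uniform integrability give

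$$i_d\le E[\log f(\varepsilon)-\log f(\varepsilon+T_d)]=\tfrac12I\,ET_d^2+o(1/d)=\frac{\kappa+o(1)}{2d}.$$

For the lower bound, note that $i_d$ is the conditional mutual information of $T_d$ and $T_d+\varepsilon$ given $\mathcal Y$. Fix $R>0$ and $\chi\in C_c^\infty(\mathbb R)$. Let $\bar T$ be $T_d\mathbf 1\{\sqrt d\,|T_d|\le R\}$ minus its conditional mean given $\mathcal Y$. Let $\bar T'$ be a conditionally independent copy.

The inequality $\mathrm{KL}(P\,\|\,P')\ge E_P\phi+1-E_{P'}e^\phi$ holds for bounded $\phi$. It yields

$$\begin{aligned}i_d&\ge E[\bar T\chi(\varepsilon+T_d)]+1-E\exp\big(\bar T'\chi(\varepsilon+T_d)\big)\\&=E[\bar TT_d]\,E\chi'(\varepsilon)-\tfrac12E\bar T^2\,E\chi(\varepsilon)^2+O(d^{-3/2}).\end{aligned}$$

Multiply by $d$, let $d\to\infty$, and then let $R\to\infty$. Uniform integrability and $E\chi'(\varepsilon)=E[\chi\ell(\varepsilon)]$ give

$$\liminf d\,i_d\ge\frac\kappa I\,E\big[\chi(\varepsilon)\ell(\varepsilon)-\tfrac12\chi(\varepsilon)^2\big].$$

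As $\chi\to\ell$ in $L^2(f)$, the right side tends to $\kappa/2$. ∎

**Proof 5.6 (Proof of Corollary 2.1).** Since $Y_t=\sum_{i<t}\pi_iW_{t-i}$, the target equals $\sum_k\mu_k(X_{d+k}+\delta_{d+k})$ up to a $\mathcal Y$-measurable term. Its conditional mean given $(X_s)_{s\le d}$ is, up to that term, $M(Z_d)+\sum_k\mu_k\delta_{d+k}$.

Iterating (2.1) shows that $M$ is $C^2$ with bounded first and second derivatives. By (5.7), the last expression equals

$$M(\hat Z_d)+a_M(\hat Z_d)\,\delta_{d+1}+O(1/d)\quad\text{in }L^2 .$$

The excess error is the expected conditional variance of this quantity given $\mathcal Y$. By (5.8), $d$ times the excess error is

$$\big\|a_M(\hat Z_d)(D_d-E[D_d\mid\mathcal Y])\big\|_2^2+o(1).$$

As in Proof 5.3, $E[a_M(\hat Z_d)^2D_d^2]\to Ea_M(Z_0)^2\,\mathcal E(g)/\Lambda$. We conclude by Lemma 5.4, letting $\mathcal E(g)\to\kappa$. ∎

## 6 APPENDIX

### 6.1 The limiting minimization problem

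**Lemma 6.1.** *Let $\alpha>-1/2$ and $J\ge1$.*

*(a) There is a sequence of admissible functions along which $\mathcal E(g)\to\kappa$.*

*(b) If $\alpha$ is not an integer, then $\mathcal E(g)\ge\kappa$ for every $g\in L^2(0,1)$.*

We use the Mellin transform $\hat g(\zeta)=\int g(t)t^{\zeta-1/2}dt$. By the Paley–Wiener theorem, it maps $L^2(0,1)$ onto the Hardy space $H^2$ of the half-plane $\operatorname{Re}\zeta>0$, and

$$\int|g|^2=\frac1{2\pi}\int|\hat g(\mathrm i\omega)|^2d\omega .$$

The product of two $H^2$ functions has integral zero along the imaginary axis.

### 6.2 Proof of Lemma 6.1

*1. The factorization.* Define

$$G(\zeta)=\frac{\Gamma(\frac12+\zeta+\mathrm i\eta)\,\Gamma(\frac12+\zeta-\mathrm i\eta)}{\Gamma(\frac12+\zeta+\alpha)\,\Gamma(\frac12+\zeta-\alpha)} .$$

This function is analytic for $\operatorname{Re}\zeta>-1/2$. Its zeros in $\operatorname{Re}\zeta\ge0$ are simple and lie at $\zeta_k=\alpha-\frac12-k$, $0\le k<q$. By Stirling's formula, as $|\zeta|\to\infty$ in $\operatorname{Re}\zeta\ge-1/4$,

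$$G(\zeta)=1-\frac{\alpha^2+\eta^2}\zeta+O(|\zeta|^{-2}).\tag{6.1}$$

The reflection formula and (2.2) give

$$\frac1{|G(\mathrm i\omega)|^2}=\frac{\cosh^2\pi\omega+\sinh^2\pi\eta}{\cosh^2\pi\omega-\sin^2\pi\alpha}=1+\frac{J\sin^2\pi\alpha}{|\cos\pi(\mathrm i\omega-\alpha)|^2}.\tag{6.2}$$

By (6.1), $1-G$ belongs to the Hardy space of $\operatorname{Re}\zeta>-1/4$. So $1-G=\hat g_*$ for a real function $g_*$ in $\mathcal H=L^2((0,1),t^{-1/2}dt)$. The equations $G(\zeta_k)=0$ say that $g_*$ satisfies (3.1).

The function $\hat g_*(\zeta)-\kappa/(1+\zeta)$ is analytic and $O(|\zeta|^{-2})$ on the closed right half-plane. Its integral along the imaginary axis therefore vanishes, and

$$\frac1\pi\int\operatorname{Re}\hat g_*(\mathrm i\omega)\,d\omega=\kappa .\tag{6.3}$$

*2. The functional in Mellin form.* Suppose that $g\in L^2(0,1)$ and $r_g\in L^2(0,\infty)$. As $r_g(u)=O(u^{-\alpha-1})$ at infinity, its Mellin transform $\hat r$ is analytic on $0<\operatorname{Re}\zeta<\alpha+\frac12$. On vertical lines near the imaginary axis, $\hat r$ is bounded in $L^2$ and converges to the Mellin–Plancherel transform of $r_g$.

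For $|\operatorname{Re}\zeta-\alpha|<1/2$, Euler's integral gives

$$\int_0^\infty K(t,u)\,u^{\zeta-1/2}\,du=-\frac{\sin\pi\alpha}{\cos\pi(\zeta-\alpha)}\,t^{\zeta-1/2}.$$

Fubini's theorem applies when also $\operatorname{Re}\zeta>0$. By analytic continuation,

$$\hat r(\zeta)\cos\pi(\zeta-\alpha)=-\sin(\pi\alpha)\,\big(1-\hat g(\zeta)\big),\qquad0<\operatorname{Re}\zeta<\alpha+\tfrac12 .\tag{6.4}$$

Plancherel's identity and (6.2) now give

$$\mathcal E(g)=\frac1{2\pi}\int\Big[|\hat g|^2+\big(|G|^{-2}-1\big)|1-\hat g|^2\Big]d\omega ,$$

where all functions are evaluated at $\mathrm i\omega$. Put

$$Q=\frac{1-\hat g}G-1=\frac{\hat g_*-\hat g}G .$$

The integrand equals $2\operatorname{Re}(\hat g+Q)+|Q|^2$, and $\hat g+Q=\hat g_*+Q\hat g_*$. With (6.3), we obtain

$$\mathcal E(g)=\kappa+\frac1{2\pi}\int\Big[2\operatorname{Re}(Q\hat g_*)+|Q|^2\Big]d\omega .\tag{6.5}$$

*3. Proof of (a).* The exponents in (3.1) are at least $-1/2$, so the constraints are continuous on $\mathcal H$. They are also linearly independent. Hence the admissible functions are dense in the affine subspace of $\mathcal H$ that they define.

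By (5.4) and $\lambda<3/4$, the map $g\mapsto r_g$ is continuous from this subspace to $L^2(0,\infty)$. So $\mathcal E$ is finite and continuous there. For $g=g_*$ we have $Q=0$, and (6.5) gives $\mathcal E(g_*)=\kappa$. This proves (a).

*4. Proof of (b).* We may assume $r_g\in L^2$. Since $\sin\pi\alpha\ne0$, (6.4) shows that $1-\hat g$ vanishes at each positive $\zeta_k$. Thus $Q$ is analytic on $\operatorname{Re}\zeta>0$.

Outside small discs around the $\zeta_k$, we have $|Q|\le C|\hat g_*-\hat g|$. A zero of $G$ lies on the imaginary axis only when $\alpha$ is a half-integer, and it is then at $0$. Near that point $\cos\pi(\zeta-\alpha)/G(\zeta)$ is bounded, so (6.4) gives $|1+Q|\le C|\hat r|$.

In every case, therefore, $Q\in H^2$. The product $Q\hat g_*$ integrates to zero, and (6.5) gives $\mathcal E(g)\ge\kappa$. ∎

## References

An, H.Z. and Huang, F.C. (1996). The geometrical ergodicity of nonlinear autoregressive models. *Statistica Sinica* 6.

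Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Fisher, M.E. and Hartwig, R.E. (1968). Toeplitz determinants: some applications, theorems, and conjectures. *Advances in Chemical Physics* 15.

Goggin, E.M. (1992). Convergence of filters with applications to the Kalman–Bucy case. *IEEE Transactions on Information Theory* 38.

Granger, C.W.J. and Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. *Journal of Time Series Analysis* 1.

Grenander, U. and Rosenblatt, M. (1954). An extension of a theorem of G. Szegő and its application to the study of stochastic processes. *Transactions of the American Mathematical Society* 76.

Gripenberg, G. and Norros, I. (1996). On the prediction of fractional Brownian motion. *Journal of Applied Probability* 33.

Guégan, D. and Rakotomarolahy, P. (2010). Alternative methods for forecasting GDP. In *Nonlinear Modeling of Economic and Financial Time-Series*, Emerald.

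Hosking, J.R.M. (1981). Fractional differencing. *Biometrika* 68.

Inoue, A. (2002). Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes. *Annals of Applied Probability* 12.

Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes. *Annals of Probability* 7.

López de Prado, M. (2018). *Advances in Financial Machine Learning*. Wiley.

Malla, B.S. and Hu, Y. (2026). Do stationarity transformations actually improve time series forecasts? A controlled experimental evaluation. arXiv:2605.17689.

Plosser, C.I. and Schwert, G.W. (1977). Estimation of a non-invertible moving average process: the case of overdifferencing. *Journal of Econometrics* 6.

Port, S.C. and Stone, C.J. (1974). Fisher information and the Pitman estimator of a location parameter. *Annals of Statistics* 2.

Prelov, V.V. and van der Meulen, E.C. (1993). An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals. *IEEE Transactions on Information Theory* 39.

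Shepp, L.A., Slepian, D. and Wyner, A.D. (1980). On prediction of moving-average processes. *Bell System Technical Journal* 59.

Widom, H. (1973). Toeplitz determinants with singular generating functions. *American Journal of Mathematics* 95.

Yovits, M.C. and Jackson, J.L. (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, part 4.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.
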